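# Enlarging the response sample in nonlinear regression with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider parametric regression with centered errors that are independent of the covariates, and with responses missing at random. We ask how many artificial responses can be computed from $n$ observations if their joint law must approach, in total variation, that of a genuine i.i.d. sample of responses. Suppose that the error density is positive and smooth, with finite variance and Fisher information, and that a smooth regression model is fitted efficiently. Then the threshold is $n/\Lambda$, where $\Lambda$ is the norm of the efficient covariance operator for the distribution being sampled. This holds for responses recorded on a bounded window, and on the whole line under a light-tail condition. We also determine the smallest error beyond the threshold. The threshold can exceed the number of observed responses, and even $n$, by a constant factor. On the whole line some tail condition is necessary: with exponential error tails and a bounded regression function, no procedure gains a constant factor over the observed responses throughout a neighborhood of the error density, even when $n/\Lambda$ is larger than their number.

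*Keywords:* sample amplification, canonical gradient, convolution estimator, comparison of experiments, imputation.
*2020 MSC:* 62B15, 62G07, 62G20, 62J02

## 1. Introduction

Let $Y=r_\vartheta(X)+\varepsilon$, where $\vartheta\in\mathbb R^p$ is unknown and the error $\varepsilon$ has mean zero and is independent of the covariate $X$. The covariate distribution $M$ and the error density $f$ are unknown as well. We observe $n$ independent copies of $(X,\delta Y,\delta)$, where the indicator $\delta$ satisfies $P(\delta=1\mid X,Y)=\pi(X)$. Thus the responses are missing at random, and $\varepsilon$ is independent of $(X,\delta)$. Write $\bar\pi=E\delta$, $N=\sum_i\delta_i$, and $Q$ and $q$ for the distribution and density of $Y$.

Müller (2012) uses the convolution structure of $q$ to estimate it efficiently at the rate $n^{1/2}$, provided $r_\vartheta(X)$ has a density of bounded variation. A sample from $Q$ alone does not permit this rate. For density estimation the incomplete regression sample is therefore better than a complete sample of responses. This suggests asking how large a sample of responses it can replace *for all purposes*.

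To make this precise, let $m/n\to c\in(0,\infty)$. A *sampler* is a sequence of randomized maps, not depending on the distribution $P$ of the observations, that turn the data into values $Y_1^*,\dots,Y_m^*$. Its error is the total variation distance
$$
R_n(P)=\mathrm{TV}\{\mathcal L_P(Y_1^*,\dots,Y_m^*),\,Q^m\}. \tag{1.1}
$$
The law of the output includes the randomness of the data. If $R_n(P)\to0$, any test or confidence set designed for $m$ independent responses can be applied to the output, with asymptotically unchanged error probabilities. No adjustment such as the combining rules of Rubin (1987) is needed.

Let $\gamma_h$ be the canonical gradient of $Eh(Y)$, and put
$$
\Lambda=\sup_h\frac{E\gamma_h^2}{\operatorname{Var}h(Y)} .
$$
The average of the $h(Y_i^*)$ cannot beat an efficient estimator, so one expects $c\Lambda\le1$ to be necessary. We show that $c\Lambda<1$ is sufficient in two settings. In both we assume a smooth positive error density, a smooth regression model and an efficient estimator of $\vartheta$ (Conditions F, R and T below).

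In the first setting, responses outside a bounded interval are recorded only as being outside, and $\Lambda$ is defined accordingly. Here $r_\vartheta(X)$ need not have a density. Step functions and regression functions with flat points, which are the irregular cases of Müller (2012), are included. In the second setting all responses are recorded exactly and the tails are light (Condition L).

For example, take linear regression with an intercept, normal covariates and errors, constant $\pi$, and coefficient of determination $R^2>0$. The threshold, for a sampler that does not know the distributions to be normal, is asymptotically
$$
\frac{N}{1-(1-\bar\pi)R^4}. \tag{1.2}
$$
In regression through the origin with complete data and densities comparable to normal ones, the threshold exceeds $n$ exactly when the errors are not normal. On the other hand, $c\Lambda<1$ is not sufficient for arbitrary tails. We give a class of distributions with exponential tails in which half of the responses are missing and $\Lambda$ is close to one, but no sampler with $c>1/2$ works throughout the class.

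Drawing independently from an efficient density estimator does not solve the problem. The estimation error and the sampling error add up, and the variance of $m^{-1/2}\sum h(Y_i^*)$ becomes about $\operatorname{Var}h(Y)+cE\gamma_h^2$. We instead let the estimation error supply part of the fluctuation that a genuine sample would have, and add only the remainder. This has to be done in a growing number of directions at once, accurately enough for total variation.

Later work on convolution estimators, such as Schick and Wefelmeyer (2013) and Fitzpatrick, Loughman and Flitcroft (2021), concerns estimation of $q$. Closest to our question is the *sample amplification* problem of Axelrod et al. (2020, 2024), from which we take the criterion (1.1). It goes back to the study of additional observations by Le Cam (1974) and Mammen (1986); see also Low and Zhou (2007). There the input and output are observations of the same kind, so in regular models a constant factor cannot be gained with vanishing error. For finite-dimensional Gaussian shift experiments, the comparison through covariance matrices and the device of adding the missing noise are classical (Hansen and Torgersen, 1974; Torgersen, 1991). Our use of cells, Poisson counts and normal approximation follows the literature on asymptotic equivalence (Nussbaum, 1996; Carter, 2002; Brown et al., 2004). We know of no earlier result that gives the size of the response sample that a semiparametric regression sample can replace.

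Section 2 constructs the sampler for a bounded window, and Section 3 extends it to the whole line. Section 4 contains the two impossibility arguments and ends with the main result, Theorem 4. Examples are in Section 5. The lemmas are proved in Section 6.

## 2. The sampler for a bounded window

Write $\ell=-f'/f$, and $\dot r_\tau$ for the gradient of $r_\tau$ with respect to $\tau$. Our model $\mathcal P$ consists of all $P$ that satisfy the following two conditions.

**Condition F.** The density $f$ is positive and has mean zero, finite variance $\sigma^2$, a Lipschitz derivative, and finite Fisher information $E\ell^2(\varepsilon)$.

**Condition R.** The functions $r_\vartheta$ and $|\dot r_\vartheta|$ are in $L_2(M)$, and $E\{\delta\dot r_\vartheta(X)\dot r_\vartheta(X)^\top\}$ is invertible. There is $a\in L_2(M)$ with $|\dot r_\tau-\dot r_{\tau'}|\le a|\tau-\tau'|$ for all $\tau,\tau'$ near $\vartheta$.

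Then $f$ and $f'$ are bounded, $f'$ is integrable, $q$ is positive and Lipschitz, and $\bar\pi>0$. Set
$$
\varrho=E\{\dot r_\vartheta(X)\mid\delta=1\},\qquad
\zeta=\{\dot r_\vartheta(X)-\varrho\}\ell(\varepsilon)+\varrho\varepsilon/\sigma^2,\qquad
J=E(\delta\zeta\zeta^\top).
$$
The matrix $J$ is invertible because it dominates $\sigma^{-2}E(\delta\dot r_\vartheta\dot r_\vartheta^\top)$.

**Condition T.** The estimators $\hat\vartheta$ and $\hat J$ satisfy $\hat\vartheta=\vartheta+n^{-1}\sum_iJ^{-1}\delta_i\zeta_i+o_p(n^{-1/2})$ and $\hat J=J+o_p(1)$, and $\hat J$ is symmetric.

The requirement on $\hat\vartheta$ is the one made in Müller (2012, Theorem 3). For one-step constructions of such estimators, which also involve estimating $J$, see Schick (1993), Forrester et al. (2003) and Müller (2009, Section 5).

The tangent space consists of the functions $u(X)+\delta v$ with $v=s(\varepsilon)+t^\top\dot r_\vartheta(X)\ell(\varepsilon)$. Here $t\in\mathbb R^p$, and $u,s$ are square-integrable with $Eu(X)=Es(\varepsilon)=E\varepsilon s(\varepsilon)=0$. Equivalently, $v$ ranges over the functions $s(\varepsilon)+t^\top\zeta$. For centered $h=h(Y)$ in $L_2(Q)$, the canonical gradient from Müller (2009) is
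$$
\gamma_h=E(h\mid X)+\frac{\delta}{\bar\pi}\Big\{E(h\mid\varepsilon)-\frac{\varepsilon}{\sigma^2}E(\varepsilon h)\Big\}+E(h\zeta)^\top J^{-1}\delta\zeta .
$$
It lies in the tangent space, and direct calculation gives
$$
E\{\gamma_h(u+\delta v)\}=E\{h(u+v)\}, \tag{2.1}
$$
$$
E\gamma_h^2=E\{E(h\mid X)^2\}+\frac1{\bar\pi}E\{E(h\mid\varepsilon)^2\}-\frac{\{E(\varepsilon h)\}^2}{\bar\pi\sigma^2}+E(h\zeta)^\top J^{-1}E(h\zeta). \tag{2.2}
$$
In particular $h\mapsto\gamma_h$ is a bounded linear map.

A *window* $B$ is a compact interval of positive length $|B|$, or the whole line. Let $Q_B$ be the law of the variable that equals $Y$ if $Y\in B$ and a symbol $*$ otherwise. The error of a sampler for $B$ is (1.1) with $Q_B$ in place of $Q$. Let $H_B$ be the space of centered functions in $L_2(Q)$ that are constant outside $B$, with norm $\|\cdot\|$. Define
$$
\lambda_j(B)=\sup_{H\subset H_B,\ \dim H=j}\ \min_{h\in H,\ \|h\|=1}E\gamma_h^2,\qquad \Lambda_B=\lambda_1(B),
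$$
$$
\Delta_B(c)=\mathrm{TV}\Big\{\bigotimes_{j\ge1}\mathcal N(0,1),\ \bigotimes_{j\ge1}\mathcal N\big(0,\max\{1,c\lambda_j(B)\}\big)\Big\}.
$$
These quantities depend on $P$, and $\Delta_B(c)=0$ if and only if $c\Lambda_B\le1$. Let $\lambda_\infty=\lim_j\lambda_j(B)$. If $c\lambda_\infty<1$, only finitely many factors differ. If $c\lambda_\infty>1$, then $\Delta_B(c)=1$. Hence $\Delta_B$ has at most one discontinuity.

We now describe the sampler. Set aside two pilot samples of size $\lceil n/\log n\rceil$ each. The second is needed only in Section 3. This does not affect the limit of $m/n$, and we keep the symbols $n$, $N$, $\hat\vartheta$, $\hat J$ for the remaining sample. Let $\tau$ be the estimator of $\vartheta$ from the first pilot sample.

Put $K=\lceil n^{2/5}\rceil$. Divide $B$ into equal intervals $A_1,\dots,A_{K-1}$ and let $A_K=\mathbb R\setminus B$. Write $\mathbf 1(y)$ for the vector of cell indicators, $\mathbf q=(q_k)=E\mathbf 1(Y)$ and $\mathbf D=\operatorname{diag}(\mathbf q)$. Set
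$$
\hat\varepsilon_j=Y_j-r_\tau(X_j),\qquad W_{ij}=r_\tau(X_i)+\hat\varepsilon_j,\qquad \langle x_{ij}\rangle=\frac1{nN}\sum_{i,j}\delta_jx_{ij}.
$$
With $\varphi_b$ the $\mathcal N(0,b^2)$ density and $b=n^{-1/6}$, let
$$
\check q(y)=\langle\varphi_b(y-W_{ij})\rangle,\qquad
\hat d(y)=-\big\langle\varphi_b'(y-W_{ij})\{\dot r_\tau(X_i)-\dot r_\tau(X_j)\}\big\rangle .
$$
The second function estimates $d(y)=-E[f'\{y-r_\vartheta(X)\}\{\dot r_\vartheta(X)-\varrho\}]$. Let $\hat{\mathbf d}$ be the $K\times p$ matrix with rows $\int_{A_k}\hat d^\top$, and put
$$
\tilde{\mathbf q}=\langle\mathbf 1(W_{ij})\rangle,\quad
\hat\sigma^2=\langle\hat\varepsilon_j^2\rangle,\quad
\hat{\mathbf e}=\langle\hat\varepsilon_j\mathbf 1(W_{ij})\rangle/\hat\sigma^2,\quad
\hat{\mathbf z}=\hat{\mathbf d}+\hat{\mathbf e}\langle\dot r_\tau(X_j)\rangle^\top .
$$
We estimate the cell probabilities by
$$
\hat{\mathbf q}=\tilde{\mathbf q}+\hat{\mathbf d}(\hat\vartheta-\tau)-\hat{\mathbf e}\langle Y_j-r_{\hat\vartheta}(X_j)\rangle .
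$$
This is a binned form of Müller's estimator, with an additive correction in place of her empirical likelihood weights. To estimate its standardized covariance matrix, let $\tilde{\mathbf D}=\operatorname{diag}(\tilde{\mathbf q})$ and
$$
\hat v_i=\frac1N\sum_j\delta_j\{\mathbf 1(W_{ij})-\tilde{\mathbf q}\}+\frac{\delta_i}N\sum_j\{\mathbf 1(W_{ji})-\tilde{\mathbf q}\},
$$
$$
\hat\Sigma=\tilde{\mathbf D}^{-1/2}\Big(\frac1n\sum_i\hat v_i\hat v_i^\top-\frac nN\hat\sigma^2\hat{\mathbf e}\hat{\mathbf e}^\top+\hat{\mathbf z}\hat J^{-1}\hat{\mathbf z}^\top\Big)\tilde{\mathbf D}^{-1/2}.
$$

Fix $c'>c$. Put $\eta=(1-c/c')/2$, $\mu=m+m^{3/4}$, $c_n=\mu/n$ and $\omega(x)=\max(1-c_nx,\eta)$. We apply $\omega$ to symmetric matrices through their eigenvalues. The sampler has three steps.

1. Draw $\Xi$ from $\mathcal N(0,\omega(\hat\Sigma))$ and set $Z=\mu\hat{\mathbf q}+\mu^{1/2}\tilde{\mathbf D}^{1/2}\Xi$. Let $m_k$ be the nonnegative integer nearest to $Z_k$.
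2. Form a list containing $m_k$ copies of the label $k$, for each $k$. Permute it at random and keep the first $m$ entries.
3. Replace each label $k<K$ by an independent draw from $\check q$ conditioned on $A_k$, and each label $K$ by $*$.

If a step cannot be carried out, the output is arbitrary.

For use in Section 3 we let the window depend on $n$. Call a sequence $B_n$ *admissible* if $\inf_n|B_n|>0$ and both $|B_n|$ and $1/\min_{B_n}q$ are $O(\log n)$. A fixed bounded window is admissible. We write $\tilde O$ for bounds that hold up to powers of $\log n$, and $\|\cdot\|_F$ for the Frobenius norm. Since $q$ is Lipschitz, admissibility gives
$$
1/q_K=\tilde O(1),\qquad \max_k1/q_k=\tilde O(K). \tag{2.3}
$$
In the next two lemmas $\tau$ is a nonrandom sequence with
$$
|\tau-\vartheta|\le n^{-1/2}\log n. \tag{2.4}
$$

**Lemma 1.** *Under Conditions F and R and (2.4),*
$$
\|\check q-q\|_\infty+\|\check q'-q'\|_\infty+\|\hat d-d\|_\infty=O_p(n^{-1/6}).
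$$

**Lemma 2.** *Assume Conditions F, R and T and (2.4), and let $B_n$ be admissible. For each $n$ there are i.i.d. centered vectors $V_1,\dots,V_n$, with covariance matrix $\Sigma_n$ and norms bounded by a constant of order $\tilde O(K^{1/2})$, such that*
$$
\Big|\mathbf D^{-1/2}(\hat{\mathbf q}-\mathbf q)-\frac1n\sum_iV_i\Big|=o_p(n^{-1/2}), \tag{2.5}
$$
$$
\|\hat\Sigma-\Sigma_n\|_F+\|\tilde{\mathbf D}\mathbf D^{-1}-I\|_F=o_p(1). \tag{2.6}
$$
*The $j$-th largest eigenvalue $\lambda_{nj}$ of $\Sigma_n$ is at most $\lambda_j(B_n)+o(1)$, uniformly in $j$.*

We also use Theorem 1.1 of Zhai (2018). If $V_1,\dots,V_n$ are i.i.d. centered vectors in $\mathbb R^K$ with $|V_i|\le\beta$, then $n^{-1/2}\sum V_i$ can be coupled with a centered normal vector $G$ with the same covariance matrix so that
$$
\Big(E\Big|n^{-1/2}\sum_iV_i-G\Big|^2\Big)^{1/2}\le5K^{1/2}\beta(1+\log n)n^{-1/2}. \tag{2.7}
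$$

**Theorem 1.** *Assume Conditions F, R and T. For admissible windows $B_n$, the sampler satisfies $R_n(P)\le\Delta_{B_n}(c')+o(1)$. In particular, for a fixed bounded window $B$ with $c'\Lambda_B\le1$, we have $R_n(P)\to0$.*

**Proof.** The pilot estimator satisfies (2.4) with probability tending to one. By conditioning on it, and by convexity of total variation, we may take $\tau$ nonrandom. Consider
$$
U=(\mu\mathbf D)^{-1/2}(Z-\mu\mathbf q).
$$
Given the data, $U$ is normal. By (2.5) its mean is $c_n^{1/2}n^{-1/2}\sum V_i+o_p(1)$. Its covariance matrix is $\hat\Omega=(\tilde{\mathbf D}\mathbf D^{-1})^{1/2}\omega(\hat\Sigma)(\tilde{\mathbf D}\mathbf D^{-1})^{1/2}$.

For symmetric matrices $S,T$ with eigenpairs $(s_i,x_i)$ and $(t_j,y_j)$,
$$
\|\omega(S)-\omega(T)\|_F^2=\sum_{i,j}\{\omega(s_i)-\omega(t_j)\}^2(x_i^\top y_j)^2\le c_n^2\|S-T\|_F^2 .
$$
Thus (2.6) gives $\|\hat\Omega-\Omega\|_F=o_p(1)$, where $\Omega=\omega(\Sigma_n)$ has eigenvalues in $[\eta,1]$. Pinsker's inequality and the formula for the Kullback–Leibler divergence of normal laws yield
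$$
\mathrm{TV}\{\mathcal N(x,\Omega'),\mathcal N(y,\Omega)\}\le C_\eta(|x-y|+\|\Omega'-\Omega\|_F),
$$
with $C_\eta$ independent of the dimension. Apply this first given the data, and then under the coupling (2.7), whose error is $\tilde O(Kn^{-1/2})=o(1)$. We obtain
$$
\mathrm{TV}\{\mathcal L(U),\mathcal N(0,c_n\Sigma_n+\Omega)\}\to0. \tag{2.8}
$$

The eigenvalues of $c_n\Sigma_n+\Omega$ are $\max(1,c_n\lambda_{nj}+\eta)$. For large $n$ and all $j$,
$$
c_n\lambda_{nj}+\eta\le c\lambda_j(B_n)+1-c/c'\le\max\{1,c'\lambda_j(B_n)\}.
$$
For $0\le t\le1$, multiplying by $t^{1/2}$ and adding independent $\mathcal N(0,1-t)$ noise preserves $\mathcal N(0,1)$ and takes $\mathcal N(0,1+x)$ to $\mathcal N(0,1+tx)$. The distance defining $\Delta_B$ is therefore nondecreasing in each variance. After a rotation, (2.8) gives
$$
\mathrm{TV}\{\mathcal L(U),\mathcal N(0,I)\}\le\Delta_{B_n}(c')+o(1). \tag{2.9}
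$$

Next we replace $\check q$ by $q$ in Step 3. By Lemma 1, the derivative of $\log(\check q/q)$ is $\tilde O_p(n^{-1/6})$ uniformly on $B_n$. On the cells $A_k$, $k<K$, the two conditional densities thus have squared Hellinger distance $\tilde O_p(K^{-2}n^{-1/3})$, uniformly in $k$. At most $m$ draws are made, and $nK^{-2}n^{-1/3}\le n^{-2/15}$. So the replacement changes the law of the output by $o(1)$.

The output is now obtained from $U$ by a Markov kernel that does not involve the data. In view of (2.9), it remains to show that this kernel takes $\mathcal N(0,I)$ to within $o(1)$ of $Q_{B_n}^m$. If $U$ is standard normal, the $m_k$ are independent rounded $\mathcal N(\nu_k,\nu_k)$ variables with $\nu_k=\mu q_k$. By Stirling's formula, the rounded $\mathcal N(\nu,\nu)$ and the Poisson$(\nu)$ probabilities have ratio $1+O(\nu^{-1/2}\log^3\nu)$ within distance $\nu^{1/2}\log\nu$ of $\nu$. Both laws give mass $O(1/\nu)$ to the remaining integers. Their squared Hellinger distance is therefore $O(\nu^{-1}\log^6\nu)$.

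By (2.3), these distances sum over the cells to $\tilde O(K^2/n)=o(1)$. We may thus take the $m_k$ to be independent Poisson variables. Their sum exceeds $m$ with probability tending to one, and given the sum, the permuted labels are i.i.d. with distribution $\mathbf q$. Step 3 then produces an i.i.d. sample from $Q_{B_n}$. □

## 3. Extension to the whole line

We now let the window grow and replace each symbol $*$ by a draw from an estimate of the tails of $q$. The error of this estimate is not compensated, so it must be negligible. The following condition ensures this.

**Condition L.** For $\tau$ in a neighborhood $\Theta_0$ of $\vartheta$, the variable $r_\tau(X)$ has a density $g_\tau$, and with $q_\tau=f*g_\tau$,
$$
\sup_{\tau\in\Theta_0}\int_{|y|>L}\frac{f^2*g_\tau(y)+f*g_\tau^2(y)}{q_\tau(y)}\,dy\to0\qquad\text{as }L\to\infty.
$$

Müller (2012) needs $f*g_\vartheta^2(y)$ to be finite, and Condition L is a weighted tail version of that requirement. Integrals of this form also govern the convergence of smoothed empirical measures in Goldfeld et al. (2020).

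The condition holds in linear regression with nonzero slope if $f$ and the covariate density are *comparable* to normal densities, meaning that the ratios are bounded away from zero and infinity. In that case $f^2*g_\tau$, $f*g_\tau^2$ and $q_\tau$ are comparable to normal densities with a common mean, and the first two have strictly smaller variances than the third.

Compute $\check q$ from the second pilot sample. Let $\hat L$ be the largest integer in $[1,\log n]$ such that this estimate is at least $2/\log n$ on $[-\hat L,\hat L]$, with $\hat L=1$ if there is none. Run the sampler of Section 2 on this window.

For the tails, round $\hat\vartheta$ to a nearest point $\bar\vartheta$ of $n^{-1/2}\mathbb Z^p$. Let $\hat q_H$ be the histogram of the $nN$ values $r_{\bar\vartheta}(X_i)+Y_j-r_{\bar\vartheta}(X_j)$ with $\delta_j=1$, using the multiples of $1/\lceil n^{1/2}\rceil$ as bin edges. Replace each $*$ by an independent draw from $\hat q_H$ conditioned on $|y|>\hat L$.

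**Lemma 3.** *Under Conditions F, R, T and L, for any integers $L_n\to\infty$,*
$$
\int_{|y|>L_n}\big(\hat q_H^{1/2}-q^{1/2}\big)^2\,dy=o_p(n^{-1}).
$$

**Theorem 2.** *Under Conditions F, R, T and L, the extended sampler satisfies $\limsup_nR_n(P)\le\Delta_{\mathbb R}(c')$.*

**Proof.** Apply Lemma 1 to the second pilot sample. It shows that $\hat L\to\infty$ in probability, and that $q\ge1/\log n$ on $[-\hat L,\hat L]$ with probability tending to one. Conditioning on the pilot samples, we may assume that the windows $B_n=[-L_n,L_n]$ are nonrandom and admissible, with $L_n\to\infty$.

Suppose the symbols $*$ were replaced by draws from $q$ conditioned on $A_K$. This operation takes $Q_{B_n}^m$ to $Q^m$. By Theorem 1 and $\lambda_j(B_n)\le\lambda_j(\mathbb R)$, the error would be at most $\Delta_{\mathbb R}(c')+o(1)$.

In a normed space, $x/\|x\|$ and $y/\|y\|$ are at distance at most $2\|x-y\|/\|y\|$. By Lemma 3, the estimated and true conditional densities on $A_K$ therefore have squared Hellinger distance $o_p\{1/(nq_K)\}$. By (2.8) we have $U_K=O_p(1)$, so the number of draws from $A_K$ is at most $m_K=O_p(nq_K)$. Using $\hat q_H$ in place of $q$ thus changes the law of the output by $o(1)$. □

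## 4. Optimality and main result

We first show that a gain over the observed responses on the whole line requires some restriction on the tails. The obstruction is detected by the parity of the number of outlying responses.

**Theorem 3.** *Let $P\in\mathcal P$, $c>\bar\pi$ and $\alpha>0$, and consider any sampler for the whole line. There is a density $f^*$ satisfying Condition F, with $\|f^*-f\|_1\le\alpha$, such that $\limsup_nR_n(P^*)>0$, where $P^*$ is $P$ with $f$ replaced by $f^*$. If $r_\vartheta(X)$ is bounded and $f(x)$ is comparable to $e^{-|x|}$, one can also achieve $\|f^*/f-1\|_\infty\le\alpha$.*

**Proof.** Assume $\alpha\le1$. Choose $l$ with $\beta_0=P\{|r_\vartheta(X)|\le l\}>\bar\pi/c$. By square-integrability there are $a_n\to\infty$ with $a_n=o(n^{1/2})$ and $nP\{|r_\vartheta(X)|+|\varepsilon|>a_n/2\}\to0$. For the last statement take $a_n=\log n$ instead.

Let $\psi$ be a smooth symmetric density supported by $[-1,1]$, with finite Fisher information. Let $\psi_n$ be the average of its shifts by $\pm a_n$. We construct
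$$
f^*=f+\sum_{j\ge1}\frac{z_j}{n_j}(\psi_{n_j}-f),\qquad0\le z_j\le\alpha .
$$
The $n_j$ will grow so fast that the $\psi_{n_j}$ have disjoint supports, $\sum_j(1+a_{n_j}^2)/n_j\le1/2$, and $n_j\sum_{i>j}1/n_i\to0$. Then $\|f^*-f\|_1\le\alpha$, and $f^*$ satisfies Condition F, since Fisher information is convex. In the exponential case $\psi_n/n\le Cf$, so $\|f^*/f-1\|_\infty\le(C+1)\alpha$. This suffices because $\alpha$ is arbitrary.

Suppose finitely many terms have been chosen, giving a density $\tilde f$ with response distribution $\tilde Q$. Consider the error densities $\tilde f+z(\psi_n-f)/n$ for $0\le z\le\alpha$. Put $E_n=\{y:|y|\ge a_n-l-1\}$ and
$$
\chi(y_1,\dots,y_m)=(-1)^{\#\{i:\ y_i\in E_n\}} .
$$
The bumps already added have compact support. Hence $t_n=n\tilde Q(E_n)$ is eventually at most $t_0=1+\sup_nnQ(E_n)$, a finite bound that does not depend on the earlier choices. If the error has density $\psi_n$, the response falls in $E_n$ with a probability $\beta_n\in[\beta_0,1]$. For a genuine sample it follows that, uniformly in $z\in[0,\alpha]$,
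$$
E\chi(Y_1,\dots,Y_m)=\exp\{-2c(t_n+\beta_nz)\}+o(1). \tag{4.1}
$$

The law of one observation is a probability measure plus $z/n$ times a signed measure of total mass norm at most $2\bar\pi$. Consequently $\Phi_n(z)=E\chi(Y_1^*,\dots,Y_m^*)$ is a polynomial in $z$, and
$$
|\Phi_n(z)|\le(1+2\bar\pi|z|/n)^n\le e^{2\bar\pi|z|},\qquad z\in\mathbb C .
$$
By Montel's theorem, the entire functions $\Phi$ with $|\Phi(z)|\le e^{2\bar\pi|z|}$ form a compact set. None of them equals $\exp\{-2c(t+\beta z)\}$ on $[0,\alpha]$ with $\beta\ge\beta_0$. Indeed, the equality would extend to all $z$ and violate the bound as $z\to-\infty$. Therefore
$$
\kappa=\min_{\Phi,\ t\in[0,t_0],\ \beta\in[\beta_0,1]}\ \max_{0\le z\le\alpha}\big|\Phi(z)-e^{-2c(t+\beta z)}\big|>0 .
$$
By (4.1), for every large $n$ there is a $z\in[0,\alpha]$ at which the sampler has error at least $\kappa/4$. Take such a pair as $(n_j,z_j)$. The later terms change the laws of the data and of the genuine sample, at sample size $n_j$, by $O(n_j\sum_{i>j}1/n_i)=o(1)$. Hence $\liminf_jR_{n_j}(P^*)\ge\kappa/4$. □

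If $\pi$ is constant and $c<\bar\pi$, the observed responses themselves form a valid output. So the constant $\bar\pi$ in Theorem 3 is sharp for responses missing completely at random.

The converse to Theorems 1 and 2 rests on the classical fact that superefficiency is confined to null sets; see van der Vaart (1998, Chapter 8). We need the following version.

**Lemma 4.** *Let $P_\theta$, with $\theta$ in an open ball of $\mathbb R^k$, be differentiable in quadratic mean with continuous invertible information matrix $I_\theta$. Let $\Psi$ be a continuously differentiable map into $\mathbb R^k$ with invertible derivative $\dot\Psi_\theta$, and let $\mathcal E$ be an ellipsoid centered at zero. For any randomized estimators $T_n$ and almost every $\theta$,*
$$
\liminf_nP_\theta\big[m^{1/2}\{T_n-\Psi(\theta)\}\in\mathcal E\big]\le\mathcal N\big(0,c\,\dot\Psi_\theta I_\theta^{-1}\dot\Psi_\theta^\top\big)(\mathcal E).
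$$

For a bounded window put $\mathcal P_B=\mathcal P$. For $B=\mathbb R$ let $\mathcal P_B$ be the set of $P\in\mathcal P$ that satisfy Condition L. We can now state the main result.

**Theorem 4.** *Let $B$ be a window and $m/n\to c\in(0,\infty)$.*

*(a) For every $c'>c$ there is one sampler such that*
$$
\limsup_nR_n(P)\le\Delta_B(c')
$$
*at every $P\in\mathcal P_B$ for which Condition T holds. Its error tends to zero at all such $P$ with $c'\Lambda_B\le1$.*

*(b) For every $P\in\mathcal P_B$ and $\alpha>0$ there is a smooth family $\{P_\theta\}\subset\mathcal P_B$, indexed by a Euclidean ball centered at zero and with $P_0=P$, such that every sampler satisfies*
$$
\limsup_nR_n(P_\theta)\ge\Delta_B(c)-\alpha\qquad\text{for almost every }\theta .
$$
*Here $\Delta_B(c)$ is evaluated at $P$, and it is positive if $c\Lambda_B>1$.*

**Proof.** Part (a) is contained in Theorems 1 and 2. For (b) we may assume $c\Lambda_B>1$. The distance $\Delta_B(c)$ is the limit of the distances between finite products, and only factors with $c\lambda_j(B)>1$ matter. Bounded functions are dense in $H_B$. We take the span of nearly optimal subspaces in the definitions of finitely many $\lambda_j(B)$, and diagonalize $E\gamma_h^2$ on it. This gives bounded orthonormal $h_1,\dots,h_k\in H_B$ such that $\Gamma=(E\gamma_{h_i}\gamma_{h_j})$ is diagonal, its diagonal entries exceed $1/c$, and
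$$
\mathrm{TV}\{\mathcal N(0,I),\mathcal N(0,c\Gamma)\}=\mathcal N(0,I)(\mathcal E)-\mathcal N(0,c\Gamma)(\mathcal E)>\Delta_B(c)-\alpha. \tag{4.2}
$$
Here $\mathcal E$ is the centered ellipsoid on which the first normal density exceeds the second.

Approximate $\gamma_{h_j}$ in $L_2(P)$ by tangents $\gamma_j=u_j(X)+\delta\{s_j(\varepsilon)+t_j^\top\dot r_\vartheta(X)\ell(\varepsilon)\}$ with $u_j$ bounded and $s_j$ smooth and compactly supported. The two linear constraints on $s_j$ can be kept, since a dense subspace meets a closed subspace of finite codimension densely. Keep $\pi$ fixed and define $P_\theta$, for small $\theta$, by
$$
dM_\theta=\Big(1+\sum_j\theta_ju_j\Big)dM,\qquad f_\theta=\Big(1+\sum_j\theta_js_j\Big)f,\qquad\vartheta_\theta=\vartheta+\sum_j\theta_jt_j .
$$
Conditions F and R are preserved. So is Condition L, if it holds at $P$, since $f$ and $g_\tau$ change by factors bounded away from zero and infinity.

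The laws of $(X,\delta Y,\delta)$ and of $(X,Y)$ are continuously differentiable in quadratic mean, and $I_0=(E\gamma_i\gamma_j)$. Let $h=(h_1,\dots,h_k)^\top$ and $\Psi(\theta)=E_\theta h(Y)$. By (2.1), $\dot\Psi_0=(E\gamma_{h_i}\gamma_j)$. If the approximation is good and the ball is small, then $\dot\Psi_\theta I_\theta^{-1}\dot\Psi_\theta^\top$ is as close to $\Gamma$ as we wish, and $\operatorname{Cov}_\theta h(Y)$ is as close to $I$. We can thus arrange that the strict inequality in (4.2) holds with these matrices throughout the ball.

Let $T_n$ be the average of $h$ over $m$ responses, and consider the event $m^{1/2}\{T_n-\Psi(\theta)\}\in\mathcal E$. For a genuine sample its probability tends to $\mathcal N(0,\operatorname{Cov}_\theta h)(\mathcal E)$. For the output of a sampler, $T_n$ is a randomized estimator, and Lemma 4 applies. The difference of the two probabilities is at most $R_n(P_\theta)$, which proves (b). □

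## 5. Examples and discussion

Throughout this section we assume that estimators as in Condition T are used.

*Normal linear regression.* Consider linear regression with an intercept and nonzero slope, at a distribution with normal covariates, normal errors and constant $\pi$. Condition L holds. By (2.1), $\gamma_h$ is $E(h\mid X)$ plus $\delta/\bar\pi$ times the projection of $h$ onto the space spanned by the centered functions of $\varepsilon$ and the components of $(X-EX)\varepsilon$.

Write the standardized response as $RZ_1+(1-R^2)^{1/2}Z_2$, with $Z_1$ and $Z_2$ the standardized regression function and error. The normalized Hermite polynomials satisfy
$$
H_j\{RZ_1+(1-R^2)^{1/2}Z_2\}=\sum_{i=0}^j\Big\{\binom jiR^{2i}(1-R^2)^{j-i}\Big\}^{1/2}H_i(Z_1)H_{j-i}(Z_2).
$$
They therefore diagonalize $E\gamma_h^2$. The eigenvalues are
$$
R^4+\frac{1-R^4}{\bar\pi}\quad(j=2),\qquad R^{2j}+\frac{(1-R^2)^j}{\bar\pi}\quad(j\ne2).
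$$
The one for $j=2$ is the largest, which gives (1.2). If half of the responses are missing and $R^2=0.9$, the threshold is about $0.84\,n$.

*More responses than observations.* Let $Y=\vartheta X+\varepsilon$ with scalar $\vartheta\ne0$ and no missing responses. Suppose that Condition F holds and that the densities of $X$ and $\varepsilon$ are comparable to normal densities. Then $\Lambda_{\mathbb R}<1$ if and only if $\varepsilon$ is not normal.

To see this, note that $\gamma_h$ is now the projection of $h(Y)$ onto the tangent space. The map $h\mapsto\gamma_h$ is compact, since the two conditional expectation operators have squared Hilbert–Schmidt norms at most $\int(f^2*g_\vartheta)/q$ and $\int(f*g_\vartheta^2)/q$. Thus $\Lambda_{\mathbb R}\le1$, with equality exactly when some centered $h\ne0$ satisfies
$$
h(\vartheta x+e)=u(x)+s(e)+tx\ell(e)\quad\text{almost everywhere}.
$$
For normal errors, $h(y)=y^2-EY^2$ is a solution. Conversely, applying $\partial_x^2\partial_e$ in the sense of distributions shows that $h$ is a polynomial of degree at most two. Applying $\partial_x\partial_e$ then shows that $t\ell'$ equals the constant $\vartheta h''$. If $f$ is not normal, this forces $t=0$, so $h$ and $s$ are affine. The constraints on $s$ give $s=0$, and hence $h=0$.

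*Short windows.* Let $B$ shrink to a point $y$. Each $h\in H_B$ has the form $h_0-Eh_0(Y)$ with $h_0$ supported by $B$, and $\|h\|^2\ge\{1-Q(B)\}\|h_0\|^2$. The Cauchy–Schwarz inequality in (2.2) gives
$$
\Lambda_B\le\bar\pi^{-1}\sup_eP\{r_\vartheta(X)+e\in B\}+o(1).
$$
The supremum tends to the mass of the largest atom of $r_\vartheta(X)$. So whenever $r_\vartheta(X)$ is not constant, even if $r_\vartheta$ is a step function, the threshold on short windows exceeds $N$ by a constant factor. If there are no atoms, any multiple of $n$ can be reached on a short enough window.

Now suppose that $r_\vartheta(X)$ has a square-integrable density, and let $\gamma^y$ be the canonical gradient of $q(y)$ given in Müller (2012, Lemma 5). Then $y\mapsto\gamma^y$ is continuous in $L_2(P)$ and $\gamma_h=\int h_0(x)\gamma^x\,dx$. It follows that
$$
\Lambda_B/Q(B)\to E(\gamma^y)^2/q(y)^2 .
$$
Her variance bound thus counts responses. At the threshold, about $nq(y)^2/E(\gamma^y)^2$ of the generated responses fall into a short window around $y$, almost regardless of its length.

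*Exponential tails.* Let $Y=\vartheta X+\varepsilon$ with $X$ uniform on $(-1,1)$, $\vartheta\ge1$ and $\pi=1/2$. Consider all $f$ that satisfy Condition F and $1/8\le f(x)e^{|x|}\le8$. In what follows $C$ denotes absolute constants. We have $2\vartheta q(y)=\int_{y-\vartheta}^{y+\vartheta}f$, and hence $f(y\pm\vartheta)\le C\vartheta q(y)$.

The function $E(h\mid\varepsilon=e)$ has derivative $\{h(e+\vartheta)-h(e-\vartheta)\}/(2\vartheta)$. The Poincaré inequality $\operatorname{Var}u\le4E(u')^2$ for the Laplace distribution carries over to $f$ with a larger constant. For $\|h\|=1$ it gives
$$
E\{E(h\mid\varepsilon)^2\}\le C\vartheta^{-2}\int h^2(y)\{f(y-\vartheta)+f(y+\vartheta)\}\,dy\le C/\vartheta .
$$
Further, $\zeta=X\ell(\varepsilon)$ and $J\ge1/(6\sigma^2)$. Integration by parts shows that $E(h\zeta)=(2\vartheta)^{-1}\int h(y)\{f(y-\vartheta)+f(y+\vartheta)\}\,dy$, whose square is also at most $C/\vartheta$. By (2.2), $\Lambda_{\mathbb R}\le1+C/\vartheta$ throughout the class.

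For large $\vartheta$ and $c=0.99$, Theorem 1 therefore gives a valid sampler for the entire class on every bounded window. Yet Theorem 3, applied at the logistic density, shows that on the whole line no sampler with $c>1/2$ is valid for the entire class. The efficiency bound alone does not determine the threshold.

*Limitations.* Our results are asymptotic statements at fixed $P$, and the tuning constants were chosen for the proofs. The output depends on the data, so it replaces the observed responses and must not be pooled with them. We have not treated the boundary case $c\Lambda_B=1$. On the whole line there are tails covered neither by Condition L nor by the second statement of Theorem 3, such as normal errors with a uniform covariate. With unrestricted tails and nonconstant $\pi$, Theorem 3 gives only an upper bound for the whole-line threshold.

## 6. Proofs

In the first two proofs, let $X'$ be independent of $(X,\varepsilon)$ and have the conditional law of $X$ given $\delta=1$. Put
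$$
\xi=(r_\tau-r_\vartheta)(X)-(r_\tau-r_\vartheta)(X'),\qquad W=Y+\xi .
$$
For $i\ne j$, and given $\delta_j=1$, the vector $(X_i,X_j,\varepsilon_j,W_{ij})$ is distributed as $(X,X',\varepsilon,W)$. By Condition R and (2.4), $E\xi^2=\tilde O(n^{-1})$.

**Proof of Lemma 1**

Let $x_{ij}$ be either $1$ or $\dot r_\tau(X_i)-\dot r_\tau(X_j)$, and let $x$ be the corresponding function of $(X,X')$. Its second moment is bounded. The V-statistic $n^{-2}\sum_{i,j}\delta_jx_{ij}\exp(\mathrm itW_{ij})$ therefore differs from $\bar\pi E\{x\exp(\mathrm itW)\}$ by $O(n^{-1/2})$ in $L_2$, uniformly in $t$. Fourier inversion and $N/n=\bar\pi+O_p(n^{-1/2})$ give, for $\nu=0,1$,
$$
\sup_y\big|\langle x_{ij}\varphi_b^{(\nu)}(y-W_{ij})\rangle-E\{x\varphi_b^{(\nu)}(y-W)\}\big|=O_p(n^{-1/2}b^{-1-\nu}).
$$
Integrating out $\varepsilon$ turns the expectation into $E[x\,f^{(\nu)}*\varphi_b\{y-r_\vartheta(X)-\xi\}]$. Since $f$ and $f'$ are bounded and Lipschitz, this is uniformly within $O(b+|\tau-\vartheta|)$ of its value at $b=0$ and $\tau=\vartheta$. In the three cases needed, these values are $q(y)$, $q'(y)$ and $-d(y)$. The claim follows from $b=n^{-1/6}$. □

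**Proof of Lemma 2**

Let $\mathbf w=E\mathbf 1(W)$, $\mathbf a(X)=E\{\mathbf 1(W)\mid X\}$ and $\mathbf b(X',\varepsilon)=E\{\mathbf 1(W)\mid X',\varepsilon\}$. Put
$$
v_i=\mathbf a(X_i)-\mathbf w+\frac{\delta_i}{\bar\pi}\{\mathbf b(X_i,\varepsilon_i)-\mathbf w\}.
$$
Since $|\mathbf 1(y)|=1$, these vectors are bounded, and the following second moment bounds have constants free of $K$. The Hoeffding decomposition of $n^{-2}\sum_{i,j}\delta_j\{\mathbf 1(W_{ij})-\mathbf w\}$ has linear part $\bar\pi n^{-1}\sum v_i$. Its degenerate and diagonal parts are $O_p(n^{-1})$. Hence
$$
\tilde{\mathbf q}-\mathbf w=\frac1n\sum_iv_i+O_p(n^{-1}). \tag{6.1}
$$
Given the $i$-th observation, the vectors $\delta_j\mathbf 1(W_{ij})$, $j\ne i$, are bounded and i.i.d., and so are the $\delta_i\mathbf 1(W_{ji})$. This yields $n^{-1}\sum|\hat v_i-v_i|^2=O_p(n^{-1})$, and thus
$$
\Big\|\frac1n\sum_i\hat v_i\hat v_i^\top-Ev_1v_1^\top\Big\|_F=O_p(n^{-1/2}). \tag{6.2}
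$$
Also $|\mathbf w-\mathbf q|\le\|f'\|_1E|\xi|=\tilde O(n^{-1/2})$. With (6.1) and (2.3) we get $\|\tilde{\mathbf D}\mathbf D^{-1}-I\|_F=\tilde O_p(Kn^{-1/2})=o_p(1)$, which is the second part of (2.6).

Define
$$
\mathbf d=E[\mathbf 1(Y)\ell(\varepsilon)\{\dot r_\vartheta(X)-\varrho\}^\top],\quad
\mathbf e=E\{\varepsilon\mathbf 1(Y)\}/\sigma^2,\quad
\mathbf z=\mathbf d+\mathbf e\varrho^\top=E\{\mathbf 1(Y)\zeta^\top\}.
$$
The rows of $\mathbf d$ are $\int_{A_k}d^\top$. By the Cauchy–Schwarz inequality, $\mathbf D^{-1/2}\mathbf d$ and $\mathbf D^{-1/2}\mathbf e$ have bounded Frobenius norm. A Taylor expansion of the error distribution function at the two boundary points of each cell shows that the coordinates of $\mathbf w-\mathbf q-\mathbf d(\tau-\vartheta)$ are uniformly $O(|\tau-\vartheta|^2)$. Therefore
$$
|\mathbf D^{-1/2}\{\mathbf w-\mathbf q-\mathbf d(\tau-\vartheta)\}|=\tilde O(K/n)=o(n^{-1/2}). \tag{6.3}
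$$
Both $\hat d$ and $d$ integrate to zero, so Lemma 1 and admissibility give
$$
\|\mathbf D^{-1/2}(\hat{\mathbf d}-\mathbf d)\|_F^2\le\|\hat d-d\|_\infty^2\Big(\sum_{k<K}\frac{|A_k|^2}{q_k}+\frac{|B_n|^2}{q_K}\Big)=\tilde O_p(n^{-1/3}). \tag{6.4}
$$

For a unit vector $x\in\mathbb R^K$ let $h_x=x^\top\mathbf D^{-1/2}\mathbf 1$, so that $Eh_x^2(Y)=1$. The vectors $\mathbf 1(W)$ and $\mathbf 1(Y)$ differ in at most two coordinates. They differ in a given coordinate with probability at most $2\|f\|_\infty E|\xi|$. Hence
$$
\sup_{|x|=1}E\{h_x(W)-h_x(Y)\}^2\le\frac{4\|f\|_\infty E|\xi|}{\min_kq_k}=\tilde O(Kn^{-1/2})=o(1). \tag{6.5}
$$
The vector $\hat\sigma^2\hat{\mathbf e}$ is within $O_p(n^{-1/2})$ of $E[\{\varepsilon-(r_\tau-r_\vartheta)(X')\}\mathbf 1(W)]$. Using (6.5), (2.3) and the consistency of $\hat\sigma^2$ and $\langle\dot r_\tau(X_j)\rangle$, we obtain
$$
|\mathbf D^{-1/2}(\hat{\mathbf e}-\mathbf e)|+\|\mathbf D^{-1/2}(\hat{\mathbf z}-\mathbf z)\|_F=o_p(1). \tag{6.6}
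$$

Condition R gives $\langle Y_j-r_{\hat\vartheta}(X_j)\rangle=(n\bar\pi)^{-1}\sum\delta_j\varepsilon_j-\varrho^\top(\hat\vartheta-\vartheta)+o_p(n^{-1/2})$. Combine this with (6.1), (6.3), (6.4), (6.6) and Condition T. The result is (2.5) with summands $S_i+T_i^0$, where
$$
S_i=\mathbf D^{-1/2}v_i,\qquad T_i^0=\mathbf D^{-1/2}(\mathbf zJ^{-1}\delta_i\zeta_i-\mathbf e\,\delta_i\varepsilon_i/\bar\pi).
$$
Let $T_i$ be $T_i^0$ with the vector $(\delta_i\zeta_i,\delta_i\varepsilon_i)$ truncated at $\log n$ and recentered. Then $E|T_i-T_i^0|^2\to0$. So (2.5) also holds for $V_i=S_i+T_i$, and $|V_i|=\tilde O(K^{1/2})$.

Drop the index $i$, and let $S^0$ be $S$ evaluated at $\tau=\vartheta$. By (6.5) and Jensen's inequality,
$$
\sup_{|x|=1}\big[E\{x^\top(S-S^0)\}^2+E\{x^\top(T-T^0)\}^2\big]\to0. \tag{6.7}
$$
Moreover $x^\top(S^0+T^0)=\gamma_h$ for $h=h_x-Eh_x(Y)$, and $x\mapsto h$ is a linear contraction into $H_{B_n}$. The max–min characterization of eigenvalues and (6.7) now give $\lambda_{nj}^{1/2}\le\lambda_j(B_n)^{1/2}+o(1)$ uniformly in $j$. This proves the last statement of the lemma, since $\lambda_j(B_n)\le\Lambda_{\mathbb R}<\infty$.

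Finally, (2.2) says that
$$
\operatorname{Cov}(S^0+T^0)-\operatorname{Cov}S^0=\mathbf D^{-1/2}(\mathbf zJ^{-1}\mathbf z^\top-\sigma^2\mathbf e\mathbf e^\top/\bar\pi)\mathbf D^{-1/2}.
$$
By (6.7), $\Sigma_n-\operatorname{Cov}S$ differs from this matrix by $o(1)$ in operator norm. Both matrices have rank at most $2(p+1)$, so the difference is also $o(1)$ in Frobenius norm. Multiplying the matrix in (6.2) by $\mathbf D^{-1/2}$ on both sides gives an error $\tilde O_p(Kn^{-1/2})=o_p(1)$. Together with (6.6), this proves the first part of (2.6) with $\mathbf D$ in place of $\tilde{\mathbf D}$ in the definition of $\hat\Sigma$. The second part of (2.6) and the boundedness of $\Sigma_n$ in operator norm allow us to return to $\tilde{\mathbf D}$. □

**Proof of Lemma 3**

We use Le Cam's discretization argument. With probability close to one, $\bar\vartheta$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\vartheta$. We may therefore replace it by a nonrandom sequence $\tau=\vartheta+O(n^{-1/2})$.

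By Conditions F and R, the map $\tau\mapsto f^{1/2}\{y-r_\tau(x)\}$ is differentiable at $\vartheta$ in $L_2(M(dx)\,dy)$. The triangle inequality in $L_2(M)$ then gives
$$
\int_{|y|>L_n}(q_\tau^{1/2}-q^{1/2})^2\le|\tau-\vartheta|^2\Big(E\big[|\dot r_\vartheta(X)|^2\ell^2(\varepsilon)1\{|Y|>L_n\}\big]+o(1)\Big)=o(n^{-1}).
$$
Differentiability also implies that the laws of the data under $\vartheta$ and under $\tau$ are contiguous. It thus suffices to prove the lemma with $q_\tau$ in place of $q$ when the true parameter is $\tau$. The residuals are then the true errors.

Let $\bar q_\tau$ be the function obtained by averaging $q_\tau$ over each bin. It equals $q_\tau$ somewhere in each bin, and the bins have length at most $n^{-1/2}$. Two applications of the Cauchy–Schwarz inequality give
$$
\int_{|y|>L_n}(\bar q_\tau^{1/2}-q_\tau^{1/2})^2\le\frac1{4n}\int_{|y|>L_n}\frac{(q_\tau')^2}{q_\tau}\le\frac1{4n}E\big[\ell^2(\varepsilon)1\{|r_\tau(X)+\varepsilon|>L_n\}\big]=o(n^{-1}).
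$$

It remains to bound $\sum_A(\hat p_A^{1/2}-p_A^{1/2})^2$ over the bins $A$ in $\{|y|>L_n\}$, where $\hat p_A=\int_A\hat q_H$ and $p_A=\int_Aq_\tau$. Let $F$ and $G_\tau$ be the laws of $\varepsilon$ and $r_\tau(X)$, and $\hat G$ the empirical law of the $r_\tau(X_i)$. Given all $(X_i,\delta_i)$, the variable $\hat p_A$ has mean $n^{-1}\sum_iF\{A-r_\tau(X_i)\}$ and variance at most $N^{-1}\int\hat G(A-e)^2f(e)\,de$. Also $E\hat G(A-e)^2\le G_\tau(A-e)^2+G_\tau(A-e)/n$. Hence
$$
E\big[1\{N\ge n\bar\pi/2\}(\hat p_A-p_A)^2\big]\le\frac Cn\Big(EF\{A-r_\tau(X)\}^2+EG_\tau(A-\varepsilon)^2+\frac{p_A}n\Big).
$$
By the Cauchy–Schwarz inequality, the right-hand side is at most
$$
\frac{Cp_A}n\Big(\int_A\frac{f^2*g_\tau+f*g_\tau^2}{q_\tau}+\frac1n\Big).
$$

The variables $r_\tau(X)+\varepsilon$ have a square-integrable envelope. So there are integers $l_n=o(n^{1/2})$ with $n\int_{|y|>l_n}q_\tau\to0$. For the $o(n)$ bins in $L_n<|y|\le l_n$, use $(\hat p_A^{1/2}-p_A^{1/2})^2\le(\hat p_A-p_A)^2/p_A$. The bound above and Condition L show that they contribute $o_p(n^{-1})$. For the remaining bins, use $(\hat p_A^{1/2}-p_A^{1/2})^2\le\hat p_A+p_A$. Their expected contribution on $\{N\ge1\}$ is at most $2\int_{|y|>l_n}q_\tau=o(n^{-1})$. □

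**Proof of Lemma 4**

Denote the probability in the lemma by $p_n(\theta)$, and set $p_n=0$ outside the ball. Let $\nu=\mathcal N(0,s^2I)$ be a prior for the local parameter $t$ in $P_{\theta+n^{-1/2}t}$. By local asymptotic normality, the posterior is at total variation distance $o_p(1)$ from a normal law with covariance matrix $(I_\theta+s^{-2}I)^{-1}$; see Le Cam and Yang (2000, Chapter 6). By Anderson's inequality, a centered normal law gives no translate of $\mathcal E$ more mass than $\mathcal E$ itself. Linearizing $\Psi$, we obtain
$$
\limsup_n\int p_n(\theta+n^{-1/2}t)\,\nu(dt)\le\mathcal N\big(0,c\,\dot\Psi_\theta(I_\theta+s^{-2}I)^{-1}\dot\Psi_\theta^\top\big)(\mathcal E). \tag{6.8}
$$
For a measurable subset $A$ of the ball, continuity of translation in $L_1$, applied to $1_A$, gives
$$
\int_Ap_n(\theta)\,d\theta=\int_A\int p_n(\theta+n^{-1/2}t)\,\nu(dt)\,d\theta+o(1).
$$
By Fatou's lemma and its reverse form, $\int_A\liminf_np_n$ is at most the integral over $A$ of the right-hand side of (6.8). Let $s\to\infty$. Since $A$ is arbitrary, the lemma follows. □

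## References

[1] Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G., 2024. On the statistical complexity of sample amplification. *Ann. Statist.*, 52, 2767-2790.

[2] Axelrod, B., Garg, S., Sharan, V. and Valiant, G., 2020. Sample amplification: increasing dataset size even when learning is impossible. *Proceedings of the 37th International Conference on Machine Learning*. arXiv:1904.12053.

[3] Brown, L.D., Carter, A.V., Low, M.G. and Zhang, C.-H., 2004. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, 32, 2074-2097.

[4] Carter, A.V., 2002. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 30, 708-730.

[5] Fitzpatrick, B., Loughman, J. and Flitcroft, D.I., 2021. A multiple regression-enhanced convolution estimator for the density of a response variable in the presence of additional covariate information. arXiv:2104.08361.

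[6] Forrester, J., Hooper, W., Peng, H. and Schick, A., 2003. On the construction of efficient estimators in semiparametric models. *Statist. Decisions*, 21, 109-138.

[7] Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y., 2020. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory*, 66, 4368-4391.

[8] Hansen, O.H. and Torgersen, E.N., 1974. Comparison of linear normal experiments. *Ann. Statist.*, 2, 367-373.

[9] Le Cam, L., 1974. On the information contained in additional observations. *Ann. Statist.*, 2, 630-649.

[10] Le Cam, L. and Yang, G.L., 2000. *Asymptotics in Statistics: Some Basic Concepts.* Second edition. Springer.

[11] Low, M.G. and Zhou, H.H., 2007. A complement to Le Cam's theorem. *Ann. Statist.*, 35, 1146-1165.

[12] Mammen, E., 1986. The statistical information contained in additional observations. *Ann. Statist.*, 14, 665-678.

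[13] Müller, U.U., 2009. Estimating linear functionals in nonlinear regression with responses missing at random. *Ann. Statist.*, 37, 2245-2277.

[14] Müller, U.U., 2012. Estimating the density of a possibly missing response variable in nonlinear regression. *J. Statist. Plann. Inference*, 142, 1198-1214.

[15] Nussbaum, M., 1996. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24, 2399-2430.

[16] Rubin, D.B., 1987. *Multiple Imputation for Nonresponse in Surveys.* Wiley.

[17] Schick, A., 1993. On efficient estimation in regression models. *Ann. Statist.*, 21, 1486-1521.

[18] Schick, A. and Wefelmeyer, W., 2013. Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*, 19, 2250-2276.

[19] Torgersen, E., 1991. *Comparison of Statistical Experiments.* Cambridge University Press.

[20] van der Vaart, A.W., 1998. *Asymptotic Statistics.* Cambridge University Press.

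[21] Zhai, A., 2018. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, 170, 821-845.
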